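# Isolated high-volatility regimes and minimax rates for impact responses in a fully nonlinear structural vector autoregressive model

Claude

*Autonomous unpublished manuscript*

## Abstract

Virolainen (2026) identifies the $d$ shocks of a fully nonlinear structural vector autoregression from an auxiliary variable that shifts their distributions. We show that this result cannot in general be strengthened to root-$T$ estimation of impulse responses, and we quantify the loss. We keep his shock distribution, logistic natural parameters and variability condition. We assume that the auxiliary variable is serially independent, raises the scale of every shock, and satisfies a rank condition at its largest values. The structural map is stable, infinitely smooth and bi-Lipschitz in the shocks.

Suppose that the auxiliary variable is supported on an interval and fewer than $d$ points above it. Let $R$ be the largest factor by which a shock's tail variance rises between the top of the interval and the top of the support. The minimax rate for average impact responses is then $T^{-1/\max\{2,R\}+o(1)}$, so a single crisis regime can make the exponent arbitrarily small. With more isolated points, including finite supports, we find the exact exponent for $d=2$. For $d\ge3$ we give upper and lower bounds that coincide under a sign condition. The lower bounds hold at a linear model with a known shock distribution. The upper bounds require the logistic parameters to be known only up to a small fixed neighborhood.

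## 1 Introduction

Changes in volatility are a standard source of identification in structural vector autoregressive (SVAR) models. In a linear model, two regimes with distinct variance ratios determine the impact matrix (Rigobon, 2003), and the regime covariance matrices estimate it at the rate $T^{-1/2}$. A crisis episode in the sample is therefore usually welcome.

Without linearity, heteroskedasticity by itself leaves a large identified set (Kolesár and Plagborg-Møller, 2025). Building on Hyvärinen et al. (2019) and Morioka et al. (2021), Virolainen (2026) restores identification by assuming an invertible structural map and a particular exponential family for the shocks. Its natural parameters are logistic functions of an observed auxiliary variable. His results concern the population, and the response intervals in his application do not measure estimation uncertainty. One might hope that averaged responses, like many smooth functionals in nonparametric models, can still be estimated at the parametric rate.

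We show that this depends on the upper end of the support of the auxiliary variable. Under the smoothness, independence, monotonicity and rank assumptions of Section 2, the rate is $T^{-1/2+o(1)}$ when the support is an interval. Suppose instead that the tail variance of some shock is $R>2$ times as large in the most volatile regime as in the $d$th most volatile one. Then no estimator converges uniformly faster than $T^{-1/R-o(1)}$. Conversely, a likelihood estimator attains the corresponding rate with the $(d+1)$th regime in place of the $d$th. We determine the exact exponent when there are fewer than $d$ isolated top regimes, when $d=2$, and when $d\geq3$ and a sign condition holds.

The reason is that very large shocks occur almost only in the most volatile regimes. If there are too few such regimes, these shocks can be rearranged without changing the distribution of the data in any of them. The rearrangement changes the average responses. The calmer regimes reveal it in the population, but they rarely produce observations in the relevant region.

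The closest statistical results concern recovery of the sources in independent component analysis. Lyu and Fu (2022) give a finite-sample bound for nonlinear contrastive learning with bounded observations and a bounded classifier, which excludes the tail behavior studied here. Jiang (2026) states a sample complexity for restricted encoder classes that improves as the regimes become more distinct. Bi et al. (2026) obtain minimax rates for linear mixtures of Gaussian sources, where the rate is parametric. We know of no earlier convergence rates for responses in Virolainen's model.

Slow rates caused by limited overlap are familiar from Chamberlain (1986) and Khan and Tamer (2010). The threshold two is the classical condition for Gaussian importance weights to have finite variance. Our contribution is to show which regimes must overlap and to find the exponents. The lower bounds use measure-preserving transformations, as in Hyvärinen and Pajunen (1999) and Buchholz et al. (2022), generated by vector fields of the type introduced by Nambu (1973). The upper bounds follow the modulus-of-continuity approach of Donoho and Liu (1991).

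Section 2 sets out the model, Section 3 presents the results, and Section 4 concludes. The proofs are in the appendix.

## 2 The model

### 2.1 The nonlinear SVAR and its impact responses

Let $d\ge2$ and
$$
y_t=f(\mathbf y_{t-1},e_t),\qquad \mathbf y_{t-1}=(y_{t-1},\dots,y_{t-p}),\tag{2.1}
$$
where $y_t,e_t\in\mathbb R^d$ and the initial values are fixed. We observe $y_t$ and a scalar auxiliary variable $u_t$ for $t=1,\dots,T$.

Fix $\beta\in(0,1)$ and constants $M_0,M_1,\dots$. Let $\mathcal F$ be the class of infinitely differentiable maps $f$ such that:

- **(F1)** $f(\mathbf y,\cdot)$ is a diffeomorphism of $\mathbb R^d$, and $\|D_ef\|,\|(D_ef)^{-1}\|\le M_0$;
- **(F2)** all partial derivatives of order $k\ge1$ are bounded by $M_k(1+|e|)$;
- **(F3)** $|f(\mathbf y_{t-1},0)|\le M_0+\beta\max_{j\le p}|y_{t-j}|$;
- **(F4)** the diagonal entries of $D_ef(\mathbf y,0)$ are at least $1/M_0$.

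The last condition fixes the signs of the shocks. Infinite smoothness removes the usual nonparametric curse of dimensionality from the exponents.

The parameter of interest is the *average impact response matrix*
$$
\Theta(\mathbf y)=\mathrm E[f(\mathbf y,e_t)e_t']\,\Sigma^{-1/2},\qquad \Sigma=\mathrm E[e_te_t'].\tag{2.2}
$$
Its $j$th column is the least-squares slope of the generalized impulse response at impact (Koop et al., 1996) on the standardized size of shock $j$. We evaluate an estimator at the observed histories, using the loss
$$
L_T=\frac1T\sum_{t=1}^T\|\hat\Theta(\mathbf y_{t-1})-\Theta(\mathbf y_{t-1})\|.\tag{2.3}
$$

### 2.2 Assumptions about the shocks

Fix $\varepsilon>0$ and put $z(x)=\sqrt{x^2+\varepsilon}-\sqrt\varepsilon$. As in Virolainen (2026), the density of $e_t$ given $u_t=u$ is
$$
p_u(e)\propto\prod_{l=1}^d\exp\{-a_l(u)e_l^2-b_l(u)z(e_l)\},\qquad a_l=\tau_l^{-1},\quad b_l=\tau_l^{-1/2}\rho_l^{-1}.\tag{2.4}
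$$
Each $\log\tau_l$ and $\log\rho_l$ has the form $c_1+c_2/(1+\exp\{-c_3(u-c_4)\})$ with $c_3>0$. The vector $\vartheta$ collects these $8d$ coefficients. Shock $l$ has tail variance $\tau_l(u)/2$.

Write $\mathbf a(u)=(a_1(u),\dots,a_d(u))$. Let $\lambda(u)$ stack the pairs $(-a_l(u),-b_l(u))$, and let $Q(e)$ stack the pairs $(e_l^2,z(e_l))$.

**Assumption 1.**

1. The pairs $(u_t,e_t)$ are independent and identically distributed and satisfy (2.4).
2. The support of the law $\nu$ of $u_t$ is a finite union of closed intervals and points.
3. Every $\tau_l$ is strictly increasing.
4. The support contains $2d+1$ points at which the vectors $\lambda(u)$ are affinely independent.

Part 4 is Virolainen's variability condition. Part 3 holds in his Monte Carlo benchmark and in his empirical estimates.

Let $J$ be the number of support points lying strictly above every nondegenerate interval in the support. If the support is finite, all its points count. We call these points the *isolated top regimes* and list them as $u^{(1)}>\dots>u^{(J)}$.

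If the support contains an interval, then for every $r>J$ let $u^{(r)}$ be the upper endpoint of the highest interval. This endpoint may be $+\infty$, where the parameters take their limiting values. Put $\mathbf a_r=\mathbf a(u^{(r)})$.

**Assumption 2.** The vectors $\mathbf a_r$, $1\le r\le\min\{J,d+1\}$, are affinely independent.

This holds automatically when $J\le2$.

### 2.3 The volatility ratios

Define
$$
R_{rl}=\frac{\tau_l(u^{(1)})}{\tau_l(u^{(r)})},\qquad R_r=\max_l R_{rl}.
$$
When $d=2$ and $J\ge2$, also define
$$
R_\circ=2+\min_l(R_{2l}-1)\cdot\min_l\frac{R_{3l}-2}{R_{2l}-1}.\tag{2.5}
$$

When $J\ge d$, let $\zeta\neq0$ be orthogonal to $\mathbf a_2-\mathbf a_1,\dots,\mathbf a_d-\mathbf a_1$. It is unique up to scale. It has entries of both signs because $\mathbf a_2-\mathbf a_1$ is positive. Call shock $l$ *pivotal* if $\zeta_l$ is the only positive entry or the only negative entry. If $d\ge3$ and $\zeta$ has no zero entries, at most one shock is pivotal.

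The rates are governed by the following two numbers.

| Case | $R_-$ | $R_+$ |
|---|---|---|
| $J<d$ | $\max\{2,R_d\}$ | the same |
| $J\ge d=2$ | $\max\{2,R_2,R_\circ\}$ | the same |
| $J\ge d\ge3$ | $\max\{2,\ R_d,\ \max_{l\text{ not pivotal}}R_{d+1,l}\}$ | $\max\{2,R_{d+1}\}$ |

In the first row, $R_d=R_{d+1}$.

## 3 Estimation of the impact responses

### 3.1 A sieve likelihood estimator

Let $\mathcal N$ be a closed ball of logistic parameters that contains $\vartheta$. Choose a smallest subset of $\mathcal F\times\mathcal N$ that approximates every element to within $T^{-2}$. Maps are compared in the $C^1$ norm on the ball of radius $\log T$ in $(\mathbf y,e)$, and parameters in the Euclidean norm.

Maximize the conditional likelihood of the $y_t$ over this finite set. Define $\hat\Theta$ by (2.2), using the maximizer and the empirical distribution of $u_t$. This estimator establishes what is statistically attainable; it is not intended for computation.

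### 3.2 The rate results

Theorem 1 constructs nearly linear models that have different responses but cannot be distinguished. Theorem 2 bounds the risk of the estimator, and Corollary 1 combines the two.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. Let $y_t=A\mathbf y_{t-1}+Be_t$ be any linear SVAR with $B$ invertible. There are $C^\infty$ diffeomorphisms $v_T$ of $\mathbb R^d$, each equal to the identity outside a compact set, such that the models*
$$
y_t=A\mathbf y_{t-1}+Bv_T(e_t),\tag{3.1}
$$
*with the same law of $(u_t,e_t)$, have the following properties.*

*(a) The difference $v_T-\mathrm{id}$ and its derivatives of every order converge uniformly to zero.*

*(b) The total variation distance between the laws of the sample under (3.1) and under the linear model tends to zero.*

*(c) The matrices $\Theta$ of the two models, which do not depend on the history, differ in norm by at least $T^{-1/R_--o(1)}$.*

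The proof is in Appendix A.1. By (a), no bound on finitely many derivatives of the departure from linearity removes the obstruction. Knowing $A$, $B$ and the shock distribution does not remove it either. When $R_->2$, the proof also gives one-dimensional submodels through the linear model with arbitrarily large Cramér–Rao bounds, so the semiparametric efficiency bound is infinite.

**Theorem 2.** *Suppose Assumptions 1 and 2 hold. If the radius of $\mathcal N$ is a sufficiently small constant, the estimator of Section 3.1 satisfies*
$$
\sup_{f\in\mathcal F}\mathrm E\,L_T\le T^{-1/R_++o(1)}.
$$

The proof is in Appendix A.2. Restricting the parameters to $\mathcal N$ fixes the labels of the shocks. The transformed-scale ambiguity left by Virolainen's contrastive criterion is removed locally by the Jacobian term of the likelihood, even when the support is finite.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold and the constants $M_0,M_1,\dots$ are sufficiently large. Then*
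$$
T^{-1/R_--o(1)}\le\inf_{\hat\Theta}\sup_{f\in\mathcal F}\mathrm E\,L_T\le T^{-1/R_++o(1)}.
$$
*The exponents coincide if $J<d$, if $d=2$, or if a non-pivotal shock attains the maximum defining $R_{d+1}$.*

The proof is in Appendix A.3.

The bivariate formula reflects two kinds of alternatives. One rearranges large shocks within a small region and leaves the most volatile regime unchanged, which gives $R_2$. The other moves shocks around an entire level curve of the likelihood ratio between the top two regimes. It leaves both regimes unchanged, but must escape detection by the third along the whole curve. This gives $R_\circ$.

### 3.3 A numerical illustration

The bivariate Monte Carlo benchmark of Virolainen (2026) has scale endpoints $(0.22,6.50)$ and $(0.30,5.50)$. The transition locations are $-0.70$ and $0.35$, and the steepnesses are $1.7$ and $3.1$. His four scale and shape transitions have distinct locations, hence distinct complex singularities, so the variability condition holds on every interval.

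Keep these parameters, and let $u_t$ be serially independent with support $[-2,\bar u]\cup\{2\}$. Then $J=1$, and Corollary 1 gives the following values, rounded to two decimals.

| $\bar u$ | Ratio for shock 1 | Ratio for shock 2 | Minimax exponent |
|---|---|---|---|
| 1 | 1.16 | 1.38 | 0.50 |
| 0.5 | 1.43 | 3.02 | 0.33 |
| 0 | 2.13 | 8.64 | 0.12 |

With a Gaussian auxiliary variable the exponent is $1/2$. These are asymptotic exponents and do not predict the error at a particular sample size.

## 4 Conclusion

The variability condition that identifies the fully nonlinear SVAR does not guarantee any particular polynomial rate for its responses. Under our assumptions, the exponent $1/2$ requires the tail variances in the $d$ most volatile regimes to lie within a factor of two for every shock. The same condition on the $d+1$ most volatile regimes is sufficient.

The exact exponent remains open when $J\ge d\ge3$ and $R_-<R_+$, which requires $R_{d+1}$ to be attained only by pivotal shocks. We have not determined the $T^{o(1)}$ factors, and the upper bound covers neither longer horizons nor a persistent auxiliary variable.

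## Appendix A Proofs

Write $p_r=p_{u^{(r)}}$, $\bar p=\int p_u\,\nu(du)$, $x(e)=(e_1^2,\dots,e_d^2)$ and $s_l=\sqrt{e_l^2+\varepsilon}$. The functions $a_l$ and $b_l$ are bounded above and away from zero. Hence, uniformly in $u$,
$$
\log p_u(e)=-\mathbf a(u)'x(e)+O(1+|e|).\tag{A.1}
$$
The log-likelihood ratios $\Phi_r=\log(p_1/p_r)$ have bounded second derivatives, and
$$
\partial_l\Phi_r=2e_l\Big(\tilde a_{rl}+\frac{\tilde b_{rl}}{2s_l}\Big),\tag{A.2}
$$
where $\tilde a_{rl}=a_l(u^{(r)})-a_l(u^{(1)})$ and $\tilde b_{rl}$ is defined likewise. Hellinger distance means the $L^2$ distance between square roots of densities. The constants $c,C>0$ may change from line to line.

### A.1 Proof of Theorem 1

Step 1 turns a suitable vector field into a pair of models. Steps 2 and 3 construct two kinds of fields, and Step 4 collects the bounds.

**Step 1. From vector fields to models.** Let $J\ge1$ and $m\ge2$, and let $\mathcal S\subset[0,\infty)^d\setminus\{0\}$ be compact. Suppose that for every large real $n$ there is a smooth vector field $X$ such that:

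- (i) on the support of $X$, the point $x(e)$ is within $O(\sqrt n)$ of $n\mathcal S$;
- (ii) $X$ and each of its derivatives are bounded by polynomials in $n$;
- (iii) $\operatorname{div}X=0$, and $X\cdot\nabla\Phi_r=0$ whenever $u^{(r)}>u^{(m)}$;
- (iv) $|\int X_ie_j\,de|\ge n^{-C}$ for some $i\ne j$.

Put
$$
K=\max_{x\in\mathcal S}\mathbf a_1'x,\qquad G=\min_{x\in\mathcal S}(\mathbf a_m-2\mathbf a_1)'x.
$$
We show that if $G>0$, the theorem holds with $2+G/K$ in place of $R_-$.

Set
$$
n=\frac{\log T}{2K+G},\qquad F=\exp(-nK-n^{3/4}),\qquad \xi=\frac{FX}{p_1},
$$
and let $v_T$ be the time-one flow of $\xi$. By (i), (ii) and (A.1), $\xi$ and each of its derivatives are bounded by $\exp\{-n^{3/4}+O(\sqrt n)\}$. This proves (a).

If $u^{(r)}>u^{(m)}$, then
$$
\operatorname{div}(p_r\xi)=F\operatorname{div}(\exp(-\Phi_r)X)=0,
$$
so the flow preserves $p_r$.

Every other support point $u$ has $\mathbf a(u)\ge\mathbf a_m$. The flow acts unitarily on square roots of densities, and the derivative of this action at time zero is $-\operatorname{div}(p_u\xi)/(2\sqrt{p_u})$. The squared Hellinger distance between $p_u$ and its image is therefore at most
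$$
\frac14\int\frac{\{\operatorname{div}(p_u\xi)\}^2}{p_u}\,de\le F^2\exp\{-nG+O(\sqrt n)\}=o(1/T).\tag{A.3}
$$
The sample is in bijection with the pairs $(u_t,B^{-1}(y_t-A\mathbf y_{t-1}))$, which are independent under both models. Subadditivity of squared Hellinger distance proves (b).

Gronwall's inequality gives
$$
v_T(e)-e=\xi(e)+O(\|D\xi\|_\infty|\xi(e)|).
$$
On the support of $X$ we have $\bar p/p_1=\nu(\{u^{(1)}\})+O(\exp(-cn))$, because $u^{(1)}$ is isolated. Thus
$$
\mathrm E[(v_T(e)-e)_i\,e_j]=F\Big\{\nu(\{u^{(1)}\})\int X_ie_j\,de+O\big(\exp(-n^{3/4}/2)\big)\Big\}.\tag{A.4}
$$
Since $F=T^{-K/(2K+G)-o(1)}$ and $B$ and $\Sigma$ are invertible, (iv) proves (c).

Along the flow, the integral in (A.3) is the conditional Fisher information, and the derivative of the response obeys the same estimate as (A.4). The associated Cramér–Rao bounds thus diverge as $n\to\infty$.

**Step 2. Local fields.** For smooth functions $g_1,\dots,g_{d-1}$, define the field $N[g_1,\dots,g_{d-1}]$ by
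$$
N[g_1,\dots,g_{d-1}]\cdot\nabla g=\det D(g,g_1,\dots,g_{d-1}).
$$
It annihilates each $g_k$ and is divergence-free by the Piola identity. Below, $\chi\ge0$ is a smooth bump function supported in the unit ball and equal to one near the origin.

Take $m=d$ and $\mathcal S=\{x^0\}$, where $x^0$ has positive entries. Put $e^0_l=\sqrt{nx_l^0}$ and
$$
X=N[\chi(\cdot-e^0),\Phi_2,\dots,\Phi_{d-1}].
$$
If $J<d-1$, replace each $\Phi_r$ with $r>J$ by a quadratic form $\sum_l\tilde a_{rl}e_l^2$. By Assumption 2, we can choose these forms so that the rows $(\tilde a_{rl})_l$, $2\le r\le d-1$, are linearly independent.

Properties (i)–(iii) hold. Choose $i,j$ such that deleting columns $i,j$ from these rows leaves a nonzero determinant. For $d=2$ the empty determinant is one. Integration by parts gives
$$
\int X_ie_j\,de=-\int\chi(e-e^0)\det D(e_i,e_j,\Phi_2,\dots,\Phi_{d-1})\,de.
$$
By (A.2), the last determinant equals $\prod_{k\ne i,j}(2e_k)$ times a factor converging uniformly to a nonzero constant. This proves (iv).

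Here $2+G/K=\mathbf a_d'x^0/\mathbf a_1'x^0$, whose supremum over $x^0$ is $R_d$.

**Step 3. Fields along closed level curves.** Suppose $J\ge d$. Take $m=d+1$ and $\Phi=(\Phi_2,\dots,\Phi_d)$. Scale $\zeta$ to be the cofactor vector of the rows $(\tilde a_{rl})_l$, $2\le r\le d$, and choose $i,j$ with $\zeta_i>0>\zeta_j$.

Let $\mathcal S$ be the intersection of a line $x^0+\mathbb R\zeta$ with $[0,\infty)^d$. We require that $x^0$ be positive and that every coordinate other than $i,j$ be positive throughout $\mathcal S$. The segment then runs from the face $x_i=0$ to the face $x_j=0$, and $x_i+x_j>0$ on it. With $e^0$ as before, define
$$
X=\chi\big(\Phi-\Phi(e^0)\big)\,N[\Phi]\,\mathbf 1\{e_k>0\text{ for all }k\ne i,j\}.
$$

Where $|\Phi-\Phi(e^0)|\le1$, the component $\Phi_2$ forces $|e|^2=O(n)$. By (A.1), $x(e)$ is then within $O(\sqrt n)$ of the line $nx^0+\mathbb R\zeta$. Nonnegativity of $e_i^2$ and $e_j^2$ gives (i). In particular, $|e_k|\ge c\sqrt n$ there for $k\ne i,j$, so the indicator creates no discontinuity. Properties (ii) and (iii) follow.

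On the support of $X$, (A.2) gives
$$
X_ie_j-X_je_i=\chi\big(\Phi-\Phi(e^0)\big)\,2^{d-1}\prod_{k\ne i,j}e_k\;\big\{\zeta_ie_j^2-\zeta_je_i^2+O(\sqrt n)\big\}.
$$
The expression in braces is at least $cn$. The bump equals one on a ball of radius $c/\sqrt n$ about $e^0$. Also,
$$
\int(X_ie_j+X_je_i)\,de=\int X\cdot\nabla(e_ie_j)\,de=0.
$$
These facts prove (iv).

If $d=2$, take $\mathcal S=\{x\ge0:(\mathbf a_2-\mathbf a_1)'x=1\}$. Evaluation at its endpoints gives
$$
K=\max_l\frac1{R_{2l}-1},\qquad G=\min_l\frac{R_{3l}-2}{R_{2l}-1},\qquad 2+\frac GK=R_\circ.\tag{A.5}
$$

If $d\ge3$ and $l$ is not pivotal, we can choose $i,j\ne l$. Set $x^0_l=1$ and $x^0_i=x_j^0=\delta^2$, and set all other entries equal to $\delta$. For small $\delta$ the segment is admissible, and it converges to the $l$th unit vector as $\delta\to0$. Hence $2+G/K\to R_{d+1,l}$.

**Step 4. Conclusion.** If $R_->2$, then $J\ge1$, and Steps 2 and 3 provide values of $2+G/K$ arbitrarily close to $R_-$. A diagonal choice gives one sequence $v_T$ satisfying (a)–(c).

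If $R_-=2$, take a fixed smooth compactly supported field $\xi$ with $\mathrm E[\xi_1(e)e_2]\ne0$. Its flow for time $T^{-1/2}/\log T$ satisfies (a)–(c), by the Hellinger and Gronwall bounds of Step 1. ∎

### A.2 Proof of Theorem 2

The main task is the following stability bound.

**Proposition A.1.** *Suppose Assumptions 1 and 2 hold and $\mathcal N$ is sufficiently small. Let $f,f^*\in\mathcal F$ and $\vartheta^*\in\mathcal N$, and fix a history $\mathbf y$. Let $h_u$ be the Hellinger distance between the conditional laws of $y_t$ given $(\mathbf y,u)$ under $(f,\vartheta)$ and $(f^*,\vartheta^*)$. If $\int h_u^2\,\nu(du)\le h^2$, then for every $\kappa\in(0,2/R_+)$,*
$$
\|\Theta^*(\mathbf y)-\Theta(\mathbf y)\|\le C_\kappa h^{2/R_+-\kappa}.
$$
*The constant does not depend on $f,f^*,\vartheta^*$ or $\mathbf y$.*

Steps 1–5 prove the proposition. Step 1 converts Hellinger closeness into pointwise bounds. Step 2 recovers the natural parameters, and Steps 3 and 4 bound the error in the shocks. Step 5 passes to the responses, and Step 6 applies the proposition to the estimator.

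The responses are bounded by (F1) and $\mathrm Ee_t=0$, so we may assume that $h>0$ is small. We suppress $\mathbf y$.

Write $\psi\prec b$, or $\psi=O_\prec(b)$, if for every $\kappa,K_0>0$ we have $|\psi|\le C_{\kappa,K_0}h^{-\kappa}b$ on the ball
$$
\mathcal B=\{|e|^2\le K_0\log(1/h)\},
$$
or on the part of it under discussion. Polynomials in $|e|$ and factors $\exp\{O(|e|)\}$ are $O_\prec(1)$. Call a function *tame* if it and all its derivatives are $O_\prec(1)$.

**Step 1. Pointwise bounds.** Put $w=(f^*)^{-1}\circ f$ and
$$
E_u(e)=\log p_u^*(w(e))+\log|\det Dw(e)|-\log p_u(e).
$$
A change of variables gives
$$
h_u^2=\int p_u\{\exp(E_u/2)-1\}^2\,de.
$$
Since some $h_u$ is small, $w$ maps a point of a fixed large ball into that ball. As $w$ is bi-Lipschitz, $w(0)$ and $w^{-1}(0)$ are bounded. By (F1) and (F2), $w$ and $E_u$ are tame.

Fix $\sigma>0$. Let $\mathcal C$ be a cube of side $t=h^\sigma$ centered in $\mathcal B$, and let $\mathcal C'$ be a subcube of side at least $ct$. Every tame $\psi$ satisfies
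$$
\sup_{\mathcal C}(|\psi|+t|D\psi|)\le C_\sigma\Big\{\Big(\frac1{|\mathcal C'|}\int_{\mathcal C'}|\psi|^2\Big)^{1/2}+h\Big\}.\tag{A.6}
$$
Indeed, a Taylor polynomial of degree depending only on $\sigma$ approximates $\psi$ to within $O(h)$ in $C^1(\mathcal C)$. For polynomials of fixed degree, (A.6) is equivalence of norms after rescaling.

Every set of positive $\nu$-probability contains a point with $h_u\le Ch$, where $C$ depends only on the set. Call such a point *good*.

We have $|E_u|\le C(1+|E_u|)|\exp(E_u/2)-1|$, and $p_u$ varies by a bounded factor on $\mathcal C$. Applying (A.6) with arbitrarily small $\sigma$ gives
$$
|E_u|+|DE_u|\prec h/\sqrt{p_u}\qquad\text{for good }u.\tag{A.7}
$$

**Step 2. The natural parameters.** The first part of this step is a quantitative version of Step 4 in the proof of Theorem 1 of Virolainen (2026). We work on a fixed ball containing $w^{-1}(0)$ and $[0,2]^d$. Errors are measured in $C^1$.

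Choose good points near those in Assumption 1(4), and subtract the corresponding functions $E_u$. The Jacobian cancels, leaving
$$
Q(w(e))=\Gamma Q(e)+\gamma+O_\prec(h).
$$
Here $\gamma$ is bounded. The matrix $\Gamma$ is as close to the identity as we wish when $\mathcal N$ is small.

Write $z_k=z(e_k)$. Since $e_k^2=z_k^2+2\sqrt\varepsilon z_k$, for each $l$ we have
$$
z(w_l)=\sum_k(\alpha_kz_k^2+\beta_kz_k)+\gamma_0+O_\prec(h),
$$
with $\beta_l$ close to one. Up to $O_\prec(h)$, the function $z(w_l)^2=w_l^2-2\sqrt\varepsilon z(w_l)$ is also a sum of univariate quadratics in the $z_k$. Compare the coefficients of $z_l^3$, and of $z_lz_k$ and $z_lz_k^2$ for $k\ne l$. This shows that every $\alpha_k$, and every $\beta_k$ with $k\ne l$, is $O_\prec(h)$.

Since $z\geq0$, evaluation at $0$ and at $w^{-1}(0)$ gives $\gamma_0\prec h$. Thus
$$
z(w_l)=c_lz(e_l)+O_\prec(h),
$$
with $c_l$ close to one.

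Each $w_l$ has constant sign on $[1,2]^d$. We temporarily change the signs of the shocks in the second model to make these signs positive. On this cube,
$$
w_l=T_{c_l}(e_l)+O_\prec(h),
$$
where Virolainen's transformed-scale map $T_c$ is defined for positive arguments by $z(T_c(x))=cz(x)$ and $T_c(x)>0$.

Substitute this into (A.7) and vary only $e_l$. It follows that $\log T'_{c_l}$ is within $O_\prec(h)$ of a quadratic polynomial in $z$. Direct calculation gives
$$
T_c'=\sqrt c\,\frac{cz+\sqrt\varepsilon}{z+\sqrt\varepsilon}\Big(\frac{z+2\sqrt\varepsilon}{cz+2\sqrt\varepsilon}\Big)^{1/2},
$$
$$
\partial_c\log T_c'\big|_{c=1}=\frac12+\frac z{z+\sqrt\varepsilon}-\frac z{2(z+2\sqrt\varepsilon)}.
$$
The last function is not a polynomial. For $c_l$ near one, the distance of $\log T'_{c_l}$ from the quadratics is therefore at least a constant times $|c_l-1|$. Hence $c_l-1\prec h$, and
$$
\xi:=w-\mathrm{id}\prec h\qquad\text{in }C^1([1,2]^d).\tag{A.8}
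$$

Using (A.7) once more gives $\lambda^*(u)-\lambda(u)\prec h$ at every good point. From now on we replace $p_u^*$ by $p_u$ in the definition of $E_u$. The bound (A.7) remains valid.

**Step 3. The error in the shocks.** Put $\eta_r=h/\sqrt{p_r}$. We claim that
$$
\xi\prec\min\{1,\eta_{d+1}\}.\tag{A.9}
$$
The bound $\xi\prec1$ follows from tameness. For the other bound, fix $\sigma<1/(9d)$ and let $t=h^\sigma$.

Select $d+1$ good points at which the vectors $\mathbf a(u)$ are affinely independent, as follows. Start with the first $\min\{J,d+1\}$ isolated top regimes. If $J\le d$, add points of the highest interval, as close to its upper end as needed. This is possible because the analytic curve $\mathbf a$ lies in no hyperplane, by Assumption 1(4). Taking the added points from small fixed neighborhoods makes all constants uniform.

We may arrange that all the selected densities are at least $tp_{d+1}$ on $\mathcal B$. In this step, let $\Phi:\mathbb R^d\to\mathbb R^d$ collect their log-likelihood ratios, with coefficients $\tilde a_{rl},\tilde b_{rl}$ as in (A.2). By (A.7),
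$$
\Phi\circ w-\Phi\prec t^{-1/2}\eta_{d+1}.
$$
Moreover,
$$
\det D\Phi(e)=\Delta(s_1,\dots,s_d)\prod_l\frac{e_l}{s_l},\qquad \Delta(s)=\det(2\tilde a_{rl}s_l+\tilde b_{rl}).
$$
The polynomial $\Delta$ is affine in each variable, and its coefficient of $s_1\cdots s_d$ is bounded away from zero.

Every cube of side $t$ contains a subcube of side $t/4$ on which all $|e_l|\ge t/4$. On it, each $|ds_l/de_l|$ is at least $ct$ and varies by at most a factor of two. Its image in the variables $s$ is a box with sides at least $ct^2$.

Taking the $d$-fold difference of $\Delta$ over the vertices of this box gives $\max|\Delta|\ge ct^{2d}$. The maximum is attained at a vertex. Multilinear interpolation shows that $|\Delta|$ is at least half the maximum on a proportional sub-box at that vertex. Consequently, on some subcube of side $ct$,
$$
\|(D\Phi)^{-1}\|\prec t^{-3d}.
$$

Let $\mu(e)$ be the supremum of $|\xi|$ on the cube of side $t$ centered at $e$. We have $\Phi\circ w-\Phi=D\Phi\,\xi+O(|\xi|^2)$. Applying (A.6) with the subcube just found gives, for small $h$,
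$$
\mu\le t^{-4d}(\eta_{d+1}+\mu^2).
$$

The set $\mathcal G=\{\eta_{d+1}\le t^{9d}\}$ is star-shaped and lies in $\mathcal B$ when $K_0$ is large. It contains $(3/2,\dots,3/2)$, where $\mu\prec h$ by (A.8). On $\mathcal G$,
$$
\mu\le t^{4d}/2\quad\Longrightarrow\quad\mu\le2t^{-4d}\eta_{d+1}\le2t^{5d}<t^{4d}/2.
$$
By continuity and connectedness, $\mu\le2t^{-4d}\eta_{d+1}$ throughout $\mathcal G$. Outside $\mathcal G$ we have $\xi\prec1<t^{-9d}\eta_{d+1}$. Since $\sigma$ is arbitrary, (A.9) follows.

By (A.6) and (A.9), $w(0)=o(1)$ and $Dw(0)=I+o(1)$. Differentiating $f=f^*\circ w$ at zero and using (F4) shows that no sign was actually changed in Step 2.

**Step 4. A weighted bound.** Put $H=h^{2/R_+}$. We claim that
$$
p_1|\xi|\prec H.\tag{A.10}
$$
Unless $J\ge d=2$, we have $R_+=\max\{2,R_{d+1}\}$. Then (A.1) gives $p_1\prec p_{d+1}^{1/R_+}$, and (A.9) gives $\xi\prec\eta_{d+1}^{2/R_+}$. Their product is (A.10).

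Now let $J\ge d=2$. We bound the mass that $w$ moves along each level curve of $\Phi_2=\log(p_1/p_2)$.

For large $|e|$, the radial derivative of $\Phi_2$ is of order $|e|$. Thus $\varphi=\Phi_2(e)$ and the polar angle $\omega$ are coordinates on $\{\varphi>\varphi_*\}$, for a large constant $\varphi_*$. This change of coordinates and its inverse have polynomially bounded derivatives, and the Jacobian is bounded above and away from zero.

Let $g(\varphi,\omega)$ be the density of regime 1 in these coordinates. Then $\nabla\log g\prec1$. By (A.1),
$$
\log p_r=-\varphi k_r(\omega)+O(\sqrt\varphi),\qquad
k_r(\omega)=\frac{\mathbf a_r'(\cos^2\omega,\sin^2\omega)}{(\mathbf a_2-\mathbf a_1)'(\cos^2\omega,\sin^2\omega)}.
$$
Label the shocks so that $k_1$ is nondecreasing on $[0,\pi/2]$. With $K,G$ as in (A.5), we have $k_1(\pi/2)=K$, and $k_3-2k_1=G$ on one of the axes. Put $P=\exp\{-\varphi k_1(\omega)\}$. The functions $P$, $p_1$ and $g$ agree up to factors $O_\prec(1)$.

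On $\{\varphi\le2\varphi_*\}$, (A.10) follows from (A.9). Fix $\sigma<1/R_+$ and define
$$
\Omega=\{\varphi\ge2\varphi_*,\ P\ge h^{-\sigma}H\}.
$$
Since $R_+\ge\max\{2,R_2\}$, on $\Omega$ we have
$$
\eta_1+\eta_2\prec(H/P)^{R_+/2}\le H/P\le h^\sigma.
$$

Write $w=(\varphi+\delta,W)$ in the new coordinates. Choose the angle $W$ continuously along rays, with $W$ close to $\omega$ at $\varphi=2\varphi_*$. The top two regimes are atoms of $\nu$, so they are good. By (A.7), $E_1$, $\delta$ and $D\delta$ are $O_\prec(H/P)$. Since $\det Dw>0$ by (A.8), the definition of $E_1$ reads
$$
g(\varphi+\delta,W)\{(1+\delta_\varphi)W_\omega-\delta_\omega W_\varphi\}=g(\varphi,\omega)\exp(E_1).
$$
The factor in braces is bounded above and away from zero, and $DW\prec1$. Therefore $g(\varphi,W)$ is comparable to $g(\varphi,\omega)$, and the transported mass
$$
F(\varphi,\omega)=\int_\omega^{W(\varphi,\omega)}g(\varphi,\omega')\,d\omega'
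$$
satisfies
$$
\partial_\omega F=g(\varphi,W)W_\omega-g(\varphi,\omega)\prec H\qquad\text{on }\Omega.\tag{A.11}
$$
Because $\nabla\log g\prec1$, we also have
$$
P\min\{1,|W-\omega|\}\prec|F|,\qquad\text{and hence}\qquad P|\xi|\prec|F|+H.\tag{A.12}
$$
Define $\varphi_0$ by $\exp(-K\varphi_0)=h^{-\sigma}H$. We distinguish two ranges of $\varphi$.

*Curves with $2\varphi_*\le\varphi\le\varphi_0$.* These lie entirely in $\Omega$. On the axis where $k_3-2k_1=G$,
$$
P\eta_3\prec h\exp(\varphi G/2)\le H.
$$
The last inequality is immediate if $G\le0$. If $G>0$, it follows from $\exp(\varphi K)\le1/H$ and $R_+\ge2+G/K$.

By (A.9) and continuity along the axis, $W-\omega\prec H/P$ there, so $F\prec H$. Integrating (A.11) gives $F\prec H$ on the whole curve.

*Curves with $\varphi>\varphi_0$.* Where $P<h^{-2\sigma}H$, the bound $P|\xi|\prec h^{-2\sigma}H$ is trivial. Consider a point with $P\ge h^{-2\sigma}H$ and $|\omega|\le\pi/2$. The other half-plane is treated in the same way.

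At level $\varphi_0$ on the same ray,
$$
\varphi_0\{K-k_1(\omega)\}\ge\sigma\log(1/h),
$$
so $\omega$ is bounded away from $\pm\pi/2$. The previous case and (A.12) give $|W|<\pi/2$ at that level.

Moving outward along the ray to our point, $W$ cannot reach $\pm\pi/2$. Indeed, $g(\varphi,\pm\pi/2)\prec h^{-\sigma}H$, whereas $h^{-2\sigma}H\prec g(\varphi,W)$. Thus $|W|<\pi/2$ at every point under consideration.

At a fixed level $\varphi$, these points form an arc $|\omega|\le\omega_+$. At its endpoints,
$$
F(\varphi,\omega_+)\le\int_{\omega_+}^{\pi/2}g\,d\omega,\qquad
F(\varphi,-\omega_+)\ge-\int_{-\pi/2}^{-\omega_+}g\,d\omega.
$$
Both integrals are $O_\prec(h^{-2\sigma}H)$ by monotonicity of $k_1$. Together with (A.11), they bound $F$ from above and below on the arc, giving $F\prec h^{-2\sigma}H$.

By (A.12), $P|\xi|\prec h^{-2\sigma}H$ in all cases. Since $\sigma$ is arbitrary, (A.10) follows.

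**Step 5. The responses.** The matrices $\mathrm E^*[f^*(e)e']$ and $\Sigma^*$ are the expectations, under the second model, of
$$
(y-f(0))\,(f^*)^{-1}(y)'\qquad\text{and}\qquad (f^*)^{-1}(y)\,(f^*)^{-1}(y)'.
$$
These functions have bounded second moments under both models. By the Cauchy–Schwarz inequality, taking their expectations under the first model instead changes them by $O(h)$. Under the first model, $(f^*)^{-1}(y)=e+\xi(e)$. Hence
$$
\|\Theta^*-\Theta\|\le Ch+C\int(1+|e|)\,|\xi(e)|\,\bar p(e)\,de.
$$
For large $K_0$, the integral outside $\mathcal B$ is $O(h)$. Inside $\mathcal B$ we have $\bar p\prec p_1$, so the integral is $O_\prec(H)$ by (A.10). This proves Proposition A.1.

**Step 6. The estimator.** We use the standard likelihood bound for a finite set of models, as in Barron and Cover (1991).

On a bounded convex subset of $\mathbb R^D$, the functions whose derivatives up to order $k$ are bounded by one have uniform $\delta$-entropy $O(\delta^{-D/k})$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Apply this, after rescaling, to $f$ and its first derivatives. Since $k$ is arbitrary, the size $N_T$ of the sieve satisfies $\log N_T\le T^{o(1)}$.

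For large $T$, all shocks in the sample have norm at most $(\log T)^{3/4}$ with probability at least $1-1/T$. On this event, (F1) and (F3) bound the histories, and the shocks implied by every map in $\mathcal F$, by $C(\log T)^{3/4}$. A sieve element within $T^{-2}$ of the truth then changes each log-likelihood term by at most $T^{-2}(\log T)^C$. The maximized log-likelihood is therefore at least the true log-likelihood minus one.

For a sieve element $m$, let $\ell_{mt}$ be its log-likelihood ratio against the truth at date $t$. Let $h_m^2(\mathbf y)=\int h_u^2\,\nu(du)$ be its squared distance from the truth, as in Proposition A.1. By Assumption 1(1),
$$
\mathrm E[\exp(\ell_{mt}/2)\mid\text{past}]=1-h_m^2(\mathbf y_{t-1})/2.
$$
Thus $\exp\{\frac12\sum_t(\ell_{mt}+h_m^2(\mathbf y_{t-1}))\}$ has expectation at most one. By Markov's inequality and a union bound, the maximizer $\hat m$ satisfies
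$$
\sum_{t=1}^Th_{\hat m}^2(\mathbf y_{t-1})\le2\log(TN_T)+1\le T^{o(1)}
$$
with probability at least $1-2/T$. On this event, Proposition A.1 and Jensen's inequality bound the loss by $T^{-1/R_++o(1)}$, provided the fitted responses are computed with the true $\nu$. The loss is bounded on the complementary event.

Finally, the conditional moments entering (2.2) are uniformly Lipschitz functions of $\lambda(u)$, which has bounded variation. Replacing $\nu$ by the empirical distribution therefore changes the fitted responses by at most a constant times the Kolmogorov distance between the two. This distance has expectation $O(T^{-1/2})$. All bounds are uniform over $\mathcal F$. ∎

### A.3 Proof of Corollary 1

Apply Theorem 1 with $A=0$ and $B=I$. By part (a), one sequence of constants $M_k$ places the linear model and all but finitely many of the alternatives in $\mathcal F$. Any larger constants do so too.

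For any estimator and any sample, the losses under the two models sum to at least the distance between their response matrices. By parts (b) and (c), the larger of the two risks is at least $T^{-1/R_--o(1)}$. Theorem 2 gives the upper bound. The cases of equality follow from the table in Section 2.3. ∎
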